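# Pairing over Separation: A Short Proof of the Dispersion Bound for Noisy Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Lu (2026) show that, on a region where the objective is $\alpha$-strongly convex, a random update is worse in expectation than its conditional mean by at least $\alpha/2$ times its conditional variance. We prove this theorem from the two-point definition of strong convexity and one averaging identity. Pairing outcomes on opposite sides of a coordinate hyperplane removes the randomness in that coordinate, and after $d$ such steps only the mean remains. The proof covers nonsmooth objectives, arbitrary convex regions and arbitrary integrable updates. It uses no gradient, subgradient, separation theorem or form of Jensen's inequality.

## 1. Introduction

Policy search and hyperparameter tuning often rely on optimizers that see the objective only through noisy values. In a rank-based evolution strategy, this noise makes the next search mean $X$ random even after the candidates are drawn. *Probabilistic elite membership* (PEM; Wang & Lu, 2026) replaces $X$ by its conditional mean $\bar X$. The main theorem of that paper bounds the resulting gain from below, assuming local strong convexity.

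The original proof averages the first-order inequality at $\bar X$, so it needs $\nabla f(\bar X)$. However, the theorem does not assume differentiability, and under its hypotheses even a subgradient can fail to exist (Section 6.2). The standard general proofs fill this gap with the supporting hyperplane theorem and a separate treatment of boundary points.

This paper shows that both can be dropped. Instead of finding a hyperplane adapted to $f$, we move the distribution of $X$ onto the coordinate hyperplanes through $\bar X$, one at a time. The contributions are:

- an explicit *pairing step* that removes one coordinate and depends on neither the objective nor the region;
- a complete proof of the theorem, with the same constant, by repeating that step.

Section 3 fixes the setting, Section 4 introduces the step, Section 5 states the theorem and compares proofs, and Section 6 gives two examples. The whole argument consists of identity (2), Lemma 1 and Appendix A.

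## 2. Related Work

**Jensen's inequality and strong convexity.** The bound is a conditional form of Jensen's inequality for strongly convex functions; see Merentes and Nikodem (2010) and Rajba and Wąsowicz (2011) for functions on an interval. Subtracting a quadratic turns strong convexity into convexity (Hiriart-Urruty & Lemaréchal, 2001), and we use this standard reduction. Citing Jensen's inequality at that point would assume the case $\alpha=0$ of the theorem, which carries all of the difficulty.

For finitely many outcomes, that case follows by the familiar induction on their number. For general laws on general convex sets, the standard proofs use supporting hyperplanes and a reduction of dimension at the boundary (Ferguson, 1967; Dudley, 2002, Theorem 10.2.6). Gerchinovitz et al. (2017) discuss the boundary issue, and Pfanzagl (1974) treats conditional expectations. Klebanov (2023) shortens the argument by observing that the mean of $(X,f(X))$ lies in the convex hull of the graph of $f$. The barycenter theorem behind that observation again rests on separation.

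**Two-point mixtures, and our position.** A centered law on the line is a mixture of centered two-point laws. This classical fact is a standard step in Skorokhod embedding (Kallenberg, 2002, Chapter 14), and Pinelis (2009) studies such decompositions in depth. Lemma 1 is the classical mixture formula, applied to one coordinate with the others carried along. Cancelling a coordinate by combining points of opposite sign is also the idea of Fourier–Motzkin elimination and of the one-step extension in the Hahn–Banach theorem. Our contribution is to iterate the mixture formula so that it proves the inequality directly. We know of no earlier proof in this form, although with such classical ingredients it may be folklore.

## 3. Preliminaries

### 3.1. Noisy Updates

Let $f:\mathbb R^d\to\mathbb R$ be the objective, $m$ the current mean and $x_{1:\lambda}$ the candidates. Noisy values $y$ determine an update $\Delta m(y)$. Set

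$$
X=m+\Delta m(y),\qquad \bar X=\mathbb E[X\mid x_{1:\lambda}].
$$

For ranks $r_i$, weights $w$ and learning rate $\eta_m$, the rank-based update is $\Delta m(y)=\eta_m\sum_i w(r_i)(x_i-m)$. By linearity, $\bar X$ is then the PEM point $m+\Delta m_{\mathrm{PEM}}$, which uses the weights $\mathbb E[w(r_i)\mid x_{1:\lambda}]$.

The lemma just before Wang and Lu's theorem admits any square-integrable update, and their proof of the theorem does not use ranks. We therefore allow any conditionally integrable update.

### 3.2. Local Curvature

**Assumption 1 (Localized strong convexity).** Let $\alpha\ge0$. For each candidate set there is a convex set $\mathcal C$ that contains $X$ conditionally almost surely and satisfies

$$
f(tu+(1-t)v)\le tf(u)+(1-t)f(v)-\frac\alpha2\,t(1-t)\|u-v\|^2 \tag{1}
$$

for all $u,v\in\mathcal C$ and $t\in[0,1]$.

This is the assumption of Wang and Lu, without their requirement $\bar X\in\mathcal C$, which we do not need. Expanding squares gives

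$$
t\|u\|^2+(1-t)\|v\|^2-\|tu+(1-t)v\|^2=t(1-t)\|u-v\|^2, \tag{2}
$$

so (1) says exactly that $g:=f-\frac\alpha2\|\cdot\|^2$ is convex on $\mathcal C$.

As usual, functions on $\mathcal C$ are taken to be Borel measurable. This convention is unnecessary for rank-based updates, where every expectation below is a finite sum. We write $a^\pm=\max(\pm a,0)$ and set $0\cdot\infty=0$.

## 4. Method: Pairing across a Coordinate Hyperplane

Let $Z$ be an integrable random vector in $\mathcal C$ with mean zero. Let $\xi$ be one of its coordinates, and suppose that $\xi$ is not almost surely zero. Then

$$
c:=\mathbb E[\xi^+]=\mathbb E[\xi^-]>0 .
$$

Take an independent copy $(Z',\xi')$ of $(Z,\xi)$, and let $\mathbb P$ be the joint probability. On the event $A=\{\xi>0\ge\xi'\}$ define

$$
t=\frac{-\xi'}{\xi-\xi'}\in[0,1],\qquad Y=tZ+(1-t)Z',\qquad d\mathbb Q=\frac{\xi-\xi'}{c}\,d\mathbb P. \tag{3}
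$$

Since $t\xi+(1-t)\xi'=0$, the point $Y$ is where the segment from $Z$ to $Z'$ meets the chosen coordinate hyperplane. The *pairing step* replaces $Z$ by $Y$, considered on $A$ under the measure $\mathbb Q$.

**Lemma 1.** *For every $h:\mathcal C\to\mathbb R$ with $\mathbb E[h(Z)^+]<\infty$,*

$$
\int_A\bigl[t\,h(Z)+(1-t)\,h(Z')\bigr]\,d\mathbb Q=\mathbb E[h(Z)]. \tag{4}
$$

*Proof.* For any $h\ge0$, the left side is

$$
\frac1c\,\mathbb E\bigl[(\xi')^-\,h(Z)\mathbf 1\{\xi>0\}\bigr]+\frac1c\,\mathbb E\bigl[\xi^+\,h(Z')\mathbf 1\{\xi'\le0\}\bigr].
$$

By independence, this equals $\mathbb E[h(Z)\mathbf 1\{\xi>0\}]+\mathbb E[h(Z)\mathbf 1\{\xi\le0\}]=\mathbb E[h(Z)]$. For general $h$, subtract the identity for $h^-$ from the identity for $h^+$. ∎

## 5. Theory

### 5.1. The Dispersion Bound

**Theorem 1** (Wang & Lu, 2026, Theorem 1)**.** *Under Assumption 1,*

$$
\mathbb E[f(X)\mid x_{1:\lambda}]\ \ge\ f(\bar X)+\frac\alpha2\,\mathbb E\bigl[\|X-\bar X\|^2\mid x_{1:\lambda}\bigr]. \tag{5}
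$$

The proof, in Appendix A, centers $X$ and applies (4) to the constant $1$, to the coordinates and to $g$. These three choices show that pairing preserves total mass, preserves the mean and does not increase the expectation of $g$. Once every coordinate has been paired, the random vector is constant.

### 5.2. Comparison with Earlier Proofs

| Proof | Scope | Main ingredients |
|---|---|---|
| Wang and Lu | $f$ differentiable at $\bar X$ | First-order inequality |
| Finite Jensen induction | Finitely many outcomes | Induction on the number of outcomes |
| Ferguson; Dudley | General | Supporting hyperplane theorem; dimension reduction at the boundary |
| Klebanov | General | Barycenter theorem, itself proved by separation |
| Pairing | General | Identity (4), in at most $d$ steps |

*Table 1. Routes to (5). All but the first begin with the reduction (2).*

Among the general proofs, pairing is the only one that imports no theorem about convex sets. It uses no closure, relative interior or compactness, and it treats interior and boundary means alike. Its one computation is that the expectation of a product of independent variables factors.

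Our claim of simplicity concerns this general statement. If one restricts to differentiable $f$, or to finitely many outcomes as in a purely rank-based update, the corresponding proof in the first two rows is already very short. We do not claim to shorten those special cases.

## 6. Examples

### 6.1. Two Pairing Steps in the Plane

Let $X$ be uniform on $(2,0)$, $(-1,1)$ and $(-1,-1)$, so that $\bar X=0$ and $\mathbb E\|X\|^2=8/3$. The first step pairs $(2,0)$ with each of the other points, with $t=1/3$. It produces the uniform law on $(0,\pm2/3)$. The second step pairs these two points, with $t=1/2$, and produces $0$. The terms $t(1-t)\|u-v\|^2$ in the two steps are $20/9$ and $4/9$, which sum to the full dispersion $8/3$.

### 6.2. An Update with No Subgradient at Its Mean

Let $\mathcal C=\mathbb R\times[0,\infty)$ and

$$
f(a,b)=\tfrac12(a^2+b^2)+|a|-\sqrt{|b|},
$$

which satisfies (1) with $\alpha=1$. Take the two candidates $(\pm1,0)$ with i.i.d. Gaussian evaluation noise, and move to the one ranked first. Then $\bar X=0$.

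Since $(f(0,b)-f(0,0))/b\to-\infty$ as $b\downarrow0$, no vector can replace $\nabla f(\bar X)$ in a first-order inequality on $\mathcal C$. Shrinking $\mathcal C$ to the horizontal axis restores a subgradient, but still not a gradient. A single pairing step proves (5) with no such adjustment.

## 7. Conclusion

The curvature loss caused by a dispersed update follows from the definition of strong convexity along segments. The classical two-point mixture formula says which segments to use and how to weight them. Applying it once per coordinate gives the full bound, without smoothness or separation.

## Impact Statement

This note gives a new proof of a known inequality. It changes no algorithm and makes no empirical claim.

## A. Proof of Theorem 1

Fix the candidates and work under the conditional law. Discard a null set so that $X\in\mathcal C$ always, and translate so that $\bar X=0$. By (2), $g=f-\frac\alpha2\|\cdot\|^2$ is convex on $\mathcal C$. If $\mathbb E[f(X)]=+\infty$ there is nothing to prove, so we may assume $\mathbb E[g(X)^+]\le\mathbb E[f(X)^+]<\infty$.

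Starting from $Z=X$, apply the pairing step (3) to coordinates $1,\dots,d$ in turn, skipping any that is already almost surely zero. At each step $Y\in\mathcal C$ by convexity, and Lemma 1 gives three facts:

1. With $h=1$: $\mathbb Q$ is a probability measure.
2. With $h$ each coordinate function: $Y$ is integrable and $\mathbb E_{\mathbb Q}[Y]=\mathbb E[Z]=0$.
3. With $h=g$:
$$
\mathbb E_{\mathbb Q}[g(Y)]\le\mathbb E_{\mathbb Q}\bigl[t\,g(Z)+(1-t)\,g(Z')\bigr]=\mathbb E[g(Z)]<\infty .
$$

Hence $Y$ can serve as the next $Z$. The chosen coordinate of $Y$ is zero. Any coordinate that vanished almost surely for $Z$ also does so for $Z'$, and therefore for $Y$. The final vector is thus almost surely $0$, and chaining the inequalities in item 3 gives

$$
f(0)=g(0)\le\mathbb E[g(X)].
$$

Adding $\frac\alpha2\mathbb E\|X\|^2$ to both sides yields (5). ∎

## B. Additional Theory Details

These two remarks check that our conventions cost no generality.

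**The first-order definition is covered.** Suppose strong convexity is defined by

$$
f(u)\ge f(z)+\langle s_z,u-z\rangle+\tfrac\alpha2\|u-z\|^2\qquad(u,z\in\mathcal C),
$$

where $s_z$ is a gradient or subgradient. Put $z=tu+(1-t)v$, and average the inequalities for $u$ and $v$ with weights $t$ and $1-t$. The linear terms cancel, and the quadratic terms sum to $\frac\alpha2t(1-t)\|u-v\|^2$. This gives (1).

**The left side of (5) is always defined.** Suppose $N=\{f(X)<0\}$ has positive probability. Conditionally on $N$, the vector $X$ is integrable, lies in $\mathcal C$ and has $f(X)^+=0$. Appendix A applies to this law and gives $\mathbb E[f(X)\mid N]\ge f(\mathbb E[X\mid N])>-\infty$. Hence $\mathbb E[f(X)^-]<\infty$.
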